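\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\Xb}{\boldsymbol{X}}
\newcommand{\Yb}{\boldsymbol{Y}}
\newcommand{\Zb}{\boldsymbol{Z}}
\newcommand{\error}{\boldsymbol{\mathcal{E}}}
\newcommand{\gop}{\mathcal{O}}
\newcommand{\Gpr}{\Gamma_{\mathrm{pr}}}
\newcommand{\Gobs}{\Gamma_{\mathrm{obs}}}
\newcommand{\Gy}{\Gamma_{\Yb}}
\newcommand{\Gz}{\Gamma_{\Zb}}
\newcommand{\Gzy}{\Gamma_{\Zb|\Yb}}
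\newcommand{\Gopt}{\widetilde{\Gamma}_{\Zb|\Yb}}
\newcommand{\wq}{\widehat{q}}
\newcommand{\dr}{d_{\mathcal{R}}}
\newcommand{\Mr}{\mathcal{M}_r^{\Zb}}

\title{An elementary optimality proof for goal-oriented\\
approximations of Bayesian linear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Spantini, Cui, Willcox, Tenorio, and
Marzouk on linear--Gaussian inverse problems. The theorem identifies, among the
negative updates of rank at most $r$ of the prior covariance of a quantity of
interest, one that is closest to the posterior covariance in geodesic distance.
The original proof builds an auxiliary inverse problem and applies to it an
earlier theorem, which was obtained by differentiating a spectral loss function.
Our proof uses only the spectral theorem and one dimension count, based on the
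fact that an update of rank $r$ leaves the prior variance unchanged on a
subspace of codimension $r$. The same count proves the companion theorem on the
posterior mean, in which we correct an additive constant. It also covers updates
of either sign and loss functions that need not be continuous.
\end{abstract}

\section{Introduction}
\label{s:intro}

In a Bayesian inverse problem, data turn a prior distribution on the unknown
parameters into a posterior distribution. When there are many parameters, the
posterior covariance is too large to form, and it is commonly replaced by a
low-rank correction of the prior covariance. Often only some function of the
parameters matters, and the correction should then be chosen with that function
in mind. For linear--Gaussian problems, the best correction of each rank was
found by Spantini, Cui, Willcox, Tenorio, and Marzouk \cite{goal}. This paper
gives an elementary proof of their result.

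The parameters $\Xb\in\re^n$, the data $\Yb\in\re^d$, and the quantity of
interest (QoI) $\Zb\in\re^p$ are related by
\begin{equation}\label{eq:model}
  \Yb=G\Xb+\error,\qquad \Zb=\gop\Xb .
\end{equation}
Here $\Xb\sim\Gauss(0,\Gpr)$ and $\error\sim\Gauss(0,\Gobs)$ are independent,
$\Gpr\succ0$ and $\Gobs\succ0$, the matrix $G\in\re^{d\times n}$ is arbitrary,
and $\gop\in\re^{p\times n}$ has full row rank. The covariances of $\Yb$ and
$\Zb$, and their cross-covariance, are
\[
  \Gy=\Gobs+G\Gpr G^\top\succ0,\qquad
  \Gz=\gop\Gpr\gop^\top\succ0,\qquad
  C\coloneqq\Ex[\Zb\Yb^\top]=\gop\Gpr G^\top .
\]
By Gaussian conditioning, the posterior of the QoI has mean and covariance
\begin{equation}\label{eq:post}
  \mu_{\Zb|\Yb}(\Yb)=C\Gy^{-1}\Yb,\qquad \Gzy=\Gz-C\Gy^{-1}C^\top .
\end{equation}
The equivalent formula $\Gzy=\gop(G^\top\Gobs^{-1}G+\Gpr^{-1})^{-1}\gop^\top$
shows that $\Gzy\succ0$. The main theorem of \cite{goal}, stated below as
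Theorem~\ref{thm:cov}, describes a negative update of $\Gz$ of rank at most $r$
that is closest to $\Gzy$ in the geodesic distance on positive definite
matrices.

The proof in \cite{goal} has three stages. It constructs a second linear model,
in which $\Zb$ is the parameter and the rest of $\Xb$ is absorbed into the
noise. It applies to this model the optimality theorem for $\gop=I$
\cite[Theorem~2.3]{lowrank}. Finally, it converts the resulting eigenpairs by a
lemma on Schur complements. Most of the work lies in the theorem quoted from
\cite{lowrank}, whose proof is variational: it uses coercivity of the loss,
Lewis's formula for derivatives of spectral functions \cite{lewis}, and an
analysis of stationary points. Carere and Lie \cite{carere} extend the result of
\cite{lowrank} to Hilbert spaces, again by differentiating the loss, and
determine when the minimizer is unique.

Our proof needs none of the three stages. We diagonalize $\Gz$ and $\Gzy$
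together, using the vectors that already appear in the statement of the theorem.
We then bound the eigenvalues of an arbitrary competitor relative to $\Gzy$, one
at a time, by choosing a test vector on which the competitor's update vanishes.
The claimed minimizer attains all of these bounds. The error covariance of a
low-rank estimator of $\Zb$ obeys the same bounds, so the theorem on the
posterior mean also follows. In \cite{goal} that theorem rests on a second
result of \cite{lowrank}.

The ingredients are classical. The diagonalization is Hotelling's canonical
correlation analysis \cite{hotelling}, whose use in reduced-rank estimation is
well established \cite{scharf,hua}. The dimension count is the one behind the
Courant--Fischer principle, Cauchy interlacing, and Weyl's inequalities
\cite{weyl}. Rao \cite{rao} applied separation theorems of this kind to
approximation problems in multivariate analysis, and Swain \cite{swain} studied
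the related problem of fitting factor models under a whole family of
eigenvalue-based losses. The closest argument we know is due to Bock and
Andersen \cite{bock}. To minimize the condition number of a matrix
preconditioned by a low-rank update, they bound the largest generalized
eigenvalue by a Rayleigh quotient. Written for precision matrices, this is
essentially the case $j=1$ of Lemma~\ref{lem:count} below. Our contribution is
the observation that the same bound, applied to every index, proves both main
theorems of \cite{goal} directly.

Section~\ref{s:theory} states the results, Section~\ref{s:example} works through
a small example, and Section~\ref{s:conclusions} concludes. The proofs are given
in full in Appendix~\ref{s:proofs}.

\section{Theory}
\label{s:theory}

Section~\ref{s:criteria} defines the two loss functions. Section~\ref{s:cov}
treats the covariance and contains the main result, Theorem~\ref{thm:cov}.
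Section~\ref{s:mean} treats the mean. Throughout, $r$ is an integer with
$0\le r\le p$. Larger values of $r$ give the same approximation classes as
$r=p$.

\subsection{Optimality criteria}
\label{s:criteria}

We use the spectral theorem in the following form. If $M,N\in\re^{k\times k}$
are symmetric and $N\succ0$, then there are real numbers
$\sigma_1\ge\dots\ge\sigma_k$ and a basis $w_1,\dots,w_k$ with
$Mw_i=\sigma_iNw_i$ and $w_i^\top Nw_j=\delta_{ij}$. These are the eigenvalues
and eigenvectors of the pencil $(M,N)$. Exactly $\rank(M)$ of the eigenvalues
are nonzero, and expanding $x$ in the basis shows that
\begin{equation}\label{eq:rayleigh}
  x^\top Mx\le\sigma_j\,x^\top Nx\qquad\text{for all }x\in\spn(w_j,\dots,w_k).
\end{equation}

The geodesic distance between positive definite matrices \cite{forstner}, with
the normalization of \cite{goal}, is given by
\begin{equation}\label{eq:dist}
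  \dr^2(M,N)=\frac12\sum_{i=1}^k\ln^2\sigma_i .
\end{equation}
It is symmetric, since exchanging $M$ and $N$ inverts the eigenvalues. The
covariance problem is to minimize $\dr(\Gzy,\Gamma)$ over $\Gamma$ in the class
\begin{equation}\label{eq:class}
  \Mr=\{\Gz-KK^\top\succ0:\ \rank(K)\le r\}.
\end{equation}
The mean problem is to minimize the Bayes risk
\begin{equation}\label{eq:risk}
  \mathcal{B}(A)=\Ex\big[(A\Yb-\Zb)^\top\,\Gzy^{-1}\,(A\Yb-\Zb)\big]
\end{equation}
over matrices $A\in\re^{p\times d}$ with $\rank(A)\le r$.

\subsection{Approximation of the posterior covariance of the QoI}
\label{s:cov}

\subsubsection{Background on the exact update}

Let $\lambda_1\ge\dots\ge\lambda_m>0$ be the positive eigenvalues of the pencil
\begin{equation}\label{eq:pencil}
  (\,C^\top\Gz^{-1}C,\ \Gy\,)
  =(\,G\Gpr\gop^\top\Gz^{-1}\gop\Gpr G^\top,\ \Gy\,).
\end{equation}
Let $q_1,\dots,q_m$ be corresponding eigenvectors, normalized so
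that\footnote{Orthogonality is automatic for distinct eigenvalues. For a
repeated eigenvalue it is the usual convention, which \cite{goal} also follows.}
\begin{equation}\label{eq:norm}
  q_i^\top C^\top\Gz^{-1}C\,q_j=\delta_{ij},
  \qquad\text{and put}\qquad
  \wq_i\coloneqq Cq_i=\gop\Gpr G^\top q_i .
\end{equation}
We set $\lambda_i=0$ for $i>m$, and read any term that has a factor
$\lambda_i=0$ as zero. The $\lambda_i$ are the squared canonical correlations
between $\Yb$ and $\Zb$. Our first lemma writes the prior and posterior
covariances in terms of these eigenpairs.

\begin{lemma}[Joint diagonalization]\label{lem:diag}
The vectors $\wq_1,\dots,\wq_m$ extend to a basis $\wq_1,\dots,\wq_p$ of $\re^p$
for which
\begin{equation}\label{eq:diag}
  \Gz=\sum_{i=1}^p\wq_i\wq_i^\top,\qquad
  \Gzy=\sum_{i=1}^p(1-\lambda_i)\,\wq_i\wq_i^\top .
\end{equation}
In particular, since $\Gzy\succ0$, every $\lambda_i$ is less than $1$.
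\end{lemma}

\subsubsection{An optimal approximation}

By \eqref{eq:diag}, there are $p$ independent directions in which the ratios of
prior to posterior variance are $1/(1-\lambda_i)$. The next lemma says that a
correction of rank $r$ can at best remove the $r$ largest ratios.

\begin{lemma}[Eigenvalue bound]\label{lem:count}
Let $\Gamma\in\re^{p\times p}$ be symmetric, and let $K$ be a matrix with $p$
rows and rank at most $r$. Suppose that
\begin{equation}\label{eq:agree}
  x^\top\Gamma x=x^\top\Gz x\qquad\text{whenever }K^\top x=0 .
\end{equation}
Then the eigenvalues $\sigma_1\ge\dots\ge\sigma_p$ of $(\Gamma,\Gzy)$ satisfy
\begin{equation}\label{eq:bound}
  \sigma_j\ge\frac{1}{1-\lambda_{r+j}}\ge1,\qquad j=1,\dots,p-r .
\end{equation}
\end{lemma}

Every member of $\Mr$ satisfies \eqref{eq:agree}. Substituting \eqref{eq:bound}
into \eqref{eq:dist} gives the main theorem, which is \cite[Theorem~2.3]{goal}.

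\begin{theorem}[Optimal approximation of the posterior covariance of the QoI]
\label{thm:cov}
The matrix
\begin{equation}\label{eq:opt}
  \Gopt=\Gz-\sum_{i=1}^r\lambda_i\,\wq_i\wq_i^\top
\end{equation}
belongs to $\Mr$ and minimizes $\dr(\Gzy,\Gamma)$ over $\Gamma\in\Mr$. The
minimum is given by
\begin{equation}\label{eq:min}
  \dr^2(\Gzy,\Gopt)=\frac12\sum_{i>r}\ln^2(1-\lambda_i).
\end{equation}
\end{theorem}

\subsubsection{Remarks on other approaches}

Once Lemma~\ref{lem:diag} is available, Theorem~\ref{thm:cov} can also be
deduced from stronger results in matrix analysis. In coordinates where $\Gz=I$,
each $\Gamma\in\Mr$ has $\rank(\log\Gamma)\le r$. One may then combine the
inequality $\sqrt2\,\dr(M,N)\ge\|\log M-\log N\|_F$ \cite[Chapter~6]{bhatia}
with the Eckart--Young theorem \cite{eckart}. In the same coordinates $\Mr$ is
invariant under orthogonal conjugation, which is the setting of Wang's recent
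reduction of matrix nearness problems to problems about eigenvalues
\cite{wang}. That reduction requires an inequality stating that the loss is
smallest when the ordered eigenvectors of the two matrices are aligned. Both
routes therefore rest on a separate inequality for noncommuting matrices, which
must be proved for the loss at hand. Lemma~\ref{lem:count} replaces both that
inequality and the minimization that follows it.

\subsubsection{Properties of the optimal covariance approximation}

Lemma~\ref{lem:count} involves neither the loss function nor the sign of the
update. The proof of Theorem~\ref{thm:cov} therefore gives a more general
statement.

\begin{corollary}[Other losses and indefinite updates]\label{cor:loss}
Let $f:(0,\infty)\to\re$ attain its minimum at $1$ and be nondecreasing on
$[1,\infty)$. Among all $\Gamma\succ0$ with $\rank(\Gamma-\Gz)\le r$, the matrix
$\Gopt$ minimizes $\sum_jf(\sigma_j)$, where $(\sigma_j)$ are the eigenvalues of
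$(\Gamma,\Gzy)$.
\end{corollary}

Consider two Gaussians with a common mean and covariances $\Gamma$ and $\Gzy$.
The choices $f(\sigma)=\frac12(\sigma-1-\ln\sigma)$ and
$f(\sigma)=\frac12(\sigma^{-1}-1+\ln\sigma)$ give the two Kullback--Leibler
divergences between them. The choice
$f(\sigma)=\frac12\ln\frac{1+\sigma}{2\sqrt\sigma}$ gives
$-\ln(1-d_{\mathrm{Hell}}^2)$, an increasing function of their Hellinger
distance. So $\Gopt$ is optimal for these three criteria too, as was shown in
\cite{goal}.

When $\gop=I$, inverting \eqref{eq:diag} shows that
$(\lambda_i/(1-\lambda_i),\wq_i)$ are the eigenpairs of
$(G^\top\Gobs^{-1}G,\Gpr^{-1})$. The corollary then gives
\cite[Theorem~2.3(i)]{lowrank}, without the differentiability and growth
assumptions made there on $f$.

\subsection{Approximation of the posterior mean of the QoI}
\label{s:mean}

If $A^\top x=0$, then the estimator $A\Yb$ predicts $x^\top\Zb$ by zero, and its
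error in that direction has the prior variance. The error covariance of $A\Yb$
thus satisfies \eqref{eq:agree} with $K=A$. This leads to the second main result
of \cite{goal}.

\begin{theorem}[Optimal approximation of the posterior mean of the QoI]
\label{thm:mean}
The matrix $A^*=\sum_{i=1}^r\lambda_i\,\wq_iq_i^\top$ minimizes $\mathcal{B}(A)$
subject to $\rank(A)\le r$, and
\begin{equation}\label{eq:minrisk}
  \mathcal{B}(A^*)=p+\sum_{i>r}\frac{\lambda_i}{1-\lambda_i}.
\end{equation}
Moreover, the covariance of $A^*\Yb-\Zb$ is $\Gopt$.
\end{theorem}

In \cite[Theorem~2.9]{goal} the additive constant in \eqref{eq:minrisk} is
printed as $n$, the dimension of the parameters. It should be $p$, the dimension
of the QoI. For instance, if $G=0$, then $A^*=0$ and the risk is
$\Ex[\Zb^\top\Gz^{-1}\Zb]=p$. The minimizer is not affected.

\section{Proof-of-concept example}
\label{s:example}

A two-dimensional QoI shows how the bound handles competitors that do not
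commute with $\Gzy$. Take $n=d=3$, $G=\Gpr=I$, and
$\Gobs^{-1}=\diag(3,1,100)$, and let $\gop$ select the first two coordinates.
Then
\[
  \Gz=I,\qquad \Gzy=\diag(\tfrac14,\tfrac12),\qquad
  \lambda_1=\tfrac34,\qquad \lambda_2=\tfrac12 .
\]
An update of rank one has the form $\Gamma=I-kk^\top$, with $k=(a,b)^\top$ and
$0<a^2+b^2<1$. It vanishes on $x=(-b,a)^\top$, so by \eqref{eq:rayleigh}
\[
  \sigma_1\ \ge\ \frac{x^\top\Gamma x}{x^\top\Gzy x}
  \ =\ \frac{a^2+b^2}{a^2/2+b^2/4}\ \ge\ 2\ =\ \frac1{1-\lambda_2}.
\]
Hence $\dr^2(\Gzy,\Gamma)\ge\frac12\ln^22$ for every such $k$, and
$\Gopt=\diag(\frac14,1)$ attains this value. The optimal estimator of rank one
is $A^*\Yb=(\frac34Y_1,0)^\top$. Its error covariance is again
$\diag(\frac14,1)$, and its Bayes risk is $3=p+\lambda_2/(1-\lambda_2)$.

\section{Conclusions}
\label{s:conclusions}

The two optimality theorems of \cite{goal} have a common explanation. A
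covariance update of rank $r$ and an estimator of rank $r$ both leave the prior
variance unchanged on a subspace of codimension $r$. This alone gives lower
bounds on $p-r$ eigenvalues relative to the posterior covariance. Truncating the
expansion in canonical correlations attains these bounds and makes the other $r$
eigenvalues equal to one. That is why one truncation is optimal for the geodesic
distance, the Kullback--Leibler divergence, the Hellinger distance, and the
weighted Bayes risk.

\appendix
\section{Proofs of the main results}
\label{s:proofs}

The first three proofs make up the complete argument for Theorem~\ref{thm:cov}.

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:diag}]
The matrix $C^\top\Gz^{-1}C$ is positive semidefinite and has the same rank as
$C$, so $m=\rank(C)$. By \eqref{eq:norm}, the vectors $\wq_1,\dots,\wq_m$ are
therefore a $\Gz^{-1}$-orthonormal basis of the range of $C$. Expand the columns
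of $C$ in this basis, and use the transposed eigenvalue equation
$\wq_i^\top\Gz^{-1}C=\lambda_iq_i^\top\Gy$:
\[
  C=\sum_{i=1}^m\wq_i\wq_i^\top\Gz^{-1}C=\sum_{i=1}^m\lambda_i\,\wq_iq_i^\top\Gy .
\]
Multiplying on the right by $\Gy^{-1}C^\top$ and using \eqref{eq:post} gives
$\Gz-\Gzy=\sum_{i=1}^m\lambda_i\wq_i\wq_i^\top$. Now extend the $\wq_i$ to a
$\Gz^{-1}$-orthonormal basis of $\re^p$, and let $Q$ be the matrix with these
columns. Then $Q^\top\Gz^{-1}Q=I$, so $\Gz=QQ^\top$, and \eqref{eq:diag}
follows.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Lemma~\ref{lem:count}]
Let $w_1,\dots,w_p$ be the eigenvectors of $(\Gamma,\Gzy)$, and fix $j\le p-r$.
The conditions
\[
  K^\top x=0,\qquad \wq_i^\top x=0\quad\text{for } r+j<i\le p
\]
amount to at most $r+(p-r-j)=p-j$ independent linear equations. They have a
solution $x\ne0$ in $\spn(w_j,\dots,w_p)$, because this space has dimension
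$p-j+1$. For this $x$, using \eqref{eq:rayleigh}, \eqref{eq:agree}, and
\eqref{eq:diag} in turn,
\[
  \sigma_j\ \ge\ \frac{x^\top\Gamma x}{x^\top\Gzy x}
  \ =\ \frac{x^\top\Gz x}{x^\top\Gzy x}
  \ =\ \frac{\sum_{i\le r+j}(\wq_i^\top x)^2}
            {\sum_{i\le r+j}(1-\lambda_i)(\wq_i^\top x)^2}
  \ \ge\ \frac1{1-\lambda_{r+j}} .
\]
The last step holds because $0<1-\lambda_i\le1-\lambda_{r+j}\le1$ for
$i\le r+j$.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:cov}]
Let $\Gamma=\Gz-KK^\top\in\Mr$. Then \eqref{eq:agree} holds. Since $\ln^2$ is
nonnegative, and increasing on $[1,\infty)$, Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:lower}
  2\,\dr^2(\Gzy,\Gamma)\ \ge\ \sum_{j=1}^{p-r}\ln^2\sigma_j
  \ \ge\ \sum_{i>r}\ln^2(1-\lambda_i).
\end{equation}
On the other hand, \eqref{eq:diag} gives
$\Gopt=\sum_{i\le r}(1-\lambda_i)\wq_i\wq_i^\top+\sum_{r<i\le p}\wq_i\wq_i^\top
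\succ0$. So $\Gopt\in\Mr$, the columns of $K$ being $\sqrt{\lambda_i}\,\wq_i$
for $i\le r$. Comparing coefficients with those of $\Gzy$ in \eqref{eq:diag},
the eigenvalues of $(\Gopt,\Gzy)$ are
\begin{equation}\label{eq:spec}
  \frac1{1-\lambda_{r+1}},\ \dots,\ \frac1{1-\lambda_p},\
  \underbrace{1,\dots,1}_{r}.
\end{equation}
Hence equality holds throughout \eqref{eq:lower} for $\Gamma=\Gopt$.
\end{proof}

The two remaining results reuse Lemma~\ref{lem:count} and the list
\eqref{eq:spec}.

\begin{proof}[\normalfont\bfseries Proof of Corollary~\ref{cor:loss}]
Apply Lemma~\ref{lem:count} with $K=\Gamma-\Gz$. For $j\le p-r$ it gives
$f(\sigma_j)\ge f(1/(1-\lambda_{r+j}))$. For the other $r$ indices,
$f(\sigma_j)\ge f(1)$. By \eqref{eq:spec}, all of these are equalities when
$\Gamma=\Gopt$.
\end{proof}

\begin{proof}[\normalfont\bfseries Proof of Theorem~\ref{thm:mean}]
Let $\rank(A)\le r$. The covariance of $A\Yb-\Zb$ is
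\begin{align}
  \Gamma_A&=\Gz-AC^\top-CA^\top+A\Gy A^\top \label{eq:err1}\\
          &=\Gzy+(A-C\Gy^{-1})\,\Gy\,(A-C\Gy^{-1})^\top. \label{eq:err2}
\end{align}
Let $(\sigma_j)$ be the eigenvalues of $(\Gamma_A,\Gzy)$. By \eqref{eq:err2},
all of them are at least $1$. By \eqref{eq:err1}, Lemma~\ref{lem:count} applies
with $K=A$. Therefore
\begin{equation}\label{eq:lowerrisk}
  \mathcal{B}(A)=\tr(\Gzy^{-1}\Gamma_A)=\sum_{j=1}^p\sigma_j
  \ \ge\ r+\sum_{i=r+1}^p\frac1{1-\lambda_i}
  \ =\ p+\sum_{i>r}\frac{\lambda_i}{1-\lambda_i}.
\end{equation}
The matrix $A^*$ has rank at most $r$. The eigenvalue equation and
\eqref{eq:norm} give $\lambda_j\,q_i^\top\Gy q_j=\delta_{ij}$ for $i,j\le m$.
Thus $A^*C^\top$, $C(A^*)^\top$, and $A^*\Gy(A^*)^\top$ all equal
$\sum_{i\le r}\lambda_i\wq_i\wq_i^\top$, and \eqref{eq:err1} gives
$\Gamma_{A^*}=\Gopt$. By \eqref{eq:spec}, equality holds in
\eqref{eq:lowerrisk} for $A=A^*$.
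\end{proof}

\end{document}
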